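# How many edges does network-supervised dimension reduction need?

Claude

*Autonomous unpublished manuscript*

## Summary

Network-supervised dimension reduction uses edges, in place of class labels, to estimate the linear discriminant directions of node covariates. We study which directions can be found when edges are scarce. The setting is a block model with any fixed number of communities and $p$-dimensional normal covariates with unknown common covariance. There are about $\zeta p$ edges and $p^{\alpha+o(1)}$ nodes, where $\alpha>1$ and $2\alpha$ is not an integer. We identify an explicit subspace of discriminant directions, which grows with $\zeta$ in finitely many jumps, and recover all its directions consistently in polynomial time. Away from the jumps, we prove a low-degree polynomial lower bound against finding any further direction, even when this subspace is revealed. The lower bound requires either $\alpha>3/2$ or a degree-regularity condition, which is automatic for affinely independent community means. In the same setting, the estimator of Zhao et al. (2022) is inconsistent for every finite $\zeta$.

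*Some key words:* Community detection; Dimension reduction; Linear discriminant analysis; Low-degree polynomial; Sparse network.

## 1. Introduction

Covariates measured on the nodes of a network often separate its communities along only a few directions. When the within-community covariance is unknown, these directions need not have large variance, and principal component analysis can miss them. Zhao et al. (2022) proposed to look for projections in which linked nodes are close. Under a block model, they showed that the population solution can coincide with linear discriminant analysis, however small the connection probabilities are. Their convergence rate, however, assumes an eigengap bounded away from zero, and this gap vanishes with the density. The number of edges needed, by their method or any other, is thus left open.

Several related problems have been studied. Bar-Hillel et al. (2005) connected pairwise constraints with discriminant analysis. Without edges, Davis et al. (2021) gave evidence that efficiently clustering a symmetric normal mixture with unknown covariance takes about $p^2$ observations; see also Dudeja & Hsu (2024). Deshpande et al. (2018), Lu & Sen (2020) and Gong et al. (2026) obtained sharp thresholds for contextual block models with two communities, known spherical noise and $n$ proportional to $p$. Duranthon & Zdeborová (2023) predicted a threshold when two communities are determined by a linear function of normal covariates. For Gaussian multi-index regression, Troiani et al. (2024) described the directions that approximate message passing learns in succession, and Damian et al. (2025) determined the corresponding sample-size exponents.

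In this paper the number of edges is proportional to $p$, so most nodes are isolated. Our first contribution is a lower bound, with an explicit constant, on the number of edges at which each new group of directions becomes accessible to low-degree polynomials. Our second contribution is a polynomial-time estimator that attains these constants, for arbitrary community means and connection patterns. The edges supply a weakly informative direction, and the other nodes turn it into a consistent estimate, often of a larger subspace. Thus the strongest direction can determine the number of edges needed for all directions, including some that the criterion of Zhao et al. (2022) misses at every density.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We write $P_U$ for the orthogonal projection onto $U$. Positive constants $c$ and $C$ do not depend on $p$ and may change between appearances. Proofs are in the Supplementary Material below.

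## 2. Dimension reduction with few edges

### 2.1. Notation and background

Let $C_1,\ldots,C_n$ be independent labels with $\mathrm{pr}(C_i=t)=\pi_t>0$ for $t=1,\ldots,k$. Given the labels, the covariates and the edges of the undirected network $W=(w_{ij})$ are all independent, with
$$
X_i\sim N(\mu_{C_i},\Sigma_\epsilon),\qquad w_{ij}\sim\mathrm{Ber}(\rho\,\Omega_{C_iC_j})\quad(i<j).
$$
Here $\Sigma_\epsilon$ is positive definite, and $\Omega$ is symmetric with nonnegative entries and $\pi^T\Omega\pi=1$. Expected degrees are equal across communities exactly when $\Omega\pi=\mathbf 1$.

We describe subspaces and measure errors in standard coordinates, in which $E(X_i)=0$ and $\mathrm{cov}(X_i)=I_p$. The affine map to these coordinates is arbitrary and unknown. In them, $\Sigma_\epsilon=I_p-\Sigma_b$ with $\Sigma_b=\sum_t\pi_t\mu_t\mu_t^T$, and the discriminant directions span
$$
\mathcal S=\mathrm{span}(\mu_1,\ldots,\mu_k),\qquad d=\dim\mathcal S\le k-1 .
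$$

Let $E_*$ denote expectation given $w_{12}=1$, and put
$$
M=I_p-\tfrac12E_*\{(X_1-X_2)(X_1-X_2)^T\}.
$$
The range of $M$ lies in $\mathcal S$. When degrees are equal, $M=E_*(\mu_{C_1}\mu_{C_2}^T)$.

The estimator $\hat B_r$ of Zhao et al. (2022), with their suggested normalization, consists of the $r$ leading generalized eigenvectors of
$$
\hat G=\frac1{n(n-1)}\sum_{i\ne j}(1-w_{ij})(X_i-X_j)(X_i-X_j)^T
$$
relative to the sample covariance matrix. Since $E(\hat G)=2(1-\rho)I_p+2\rho M$, its population eigengaps are $O(\rho)$.

### 2.2. Stable subspaces

Suppose that a subspace $U\subseteq\mathcal S$ is already known. Let $u=\dim U$ and $q=d-u$. Write $Y_i\in\mathbb R^u$ and $Z_i\in\mathbb R^q$ for orthonormal coordinates of $P_UX_i$ and $(P_{\mathcal S}-P_U)X_i$. Let $K=K(Y_1,Y_2)$ be the symmetric $2q\times2q$ matrix with blocks
$$
K_{ij}=E_*(Z_iZ_j^T\mid Y_1,Y_2)-\delta_{ij}I_q\qquad(i,j=1,2).
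$$
Define a self-adjoint map on $q\times q$ matrices, and its norm, by
$$
\mathcal K_U(R)=\sum_{i,j=1}^2E_*(K_{ij}RK_{ij}^T),\qquad 
\nu(U)=\max_{\|R\|_F=1}\|\mathcal K_U(R)\|_F, \tag{1}
$$
with $\nu(\mathcal S)=0$. Fix an integer $\ell\ge2$ and a number $\zeta>0$.

**Definition 1.** The subspace $U$ is *closed* if the conditional moments of $Z_1$ given $Y_1$, up to order $\ell$, are those of $N(0,I_q)$. It is *stable* if it is closed,
$$
E_*(Z_1\mid Y_1,Y_2)=0\quad\text{and}\quad\zeta\nu(U)\le1 .
$$

**Proposition 1.** *(i) There are finitely many closed subspaces. If $d>k/2$, only $\{0\}$ and $\mathcal S$ can be closed.*

*(ii) There is a stable subspace $U_\zeta$ contained in every stable subspace. It is nondecreasing in $\zeta$, and $\zeta\nu(U_\zeta)<1$ except at its finitely many jumps.*

A subspace $U$ groups the communities into *classes* according to the value of $P_U\mu_t$. We call $U$ *equitable* if, for each class $\mathcal C$, the sum $\sum_{t'\in\mathcal C}\Omega_{tt'}\pi_{t'}$ depends on $t$ only through its class. For $U=\{0\}$, this means equal expected degrees.

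### 2.3. Connections to other methods

For $\ell=2$, closedness amounts to the linearity and constant covariance conditions of sufficient dimension reduction. Here their failure is useful, because it lets unlinked nodes reveal new directions. This is in the spirit of non-Gaussian component analysis (Blanchard et al., 2006), and our sequential use of flattened tensors follows Damian et al. (2025).

The map (1) is the analogue, for a linked pair, of the operator of Troiani et al. (2024). The transformation of the weights in (3) below comes from optimal spectral methods for regression (Mondelli & Montanari, 2019; Defilippis et al., 2025; Kovačević et al., 2025). Our problem combines two samples of very different sizes. To retain sharp constants, the smaller sample, the edges, must be reused at every stage.

### 2.4. The estimator

Set aside $(k+2)^2$ batches of $\lfloor n/\log n\rfloor$ nodes. Use one batch to centre and whiten all covariates. In the graph induced on the remaining nodes, index the isolated edges by $e=1,\ldots,m$, and denote their endpoint covariates by $X_{e1}$ and $X_{e2}$.

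*Node step.* Let $\kappa_j$ be the $j$th cumulant tensor of $X_1$, flattened to a $p\times p^{j-1}$ matrix. With $J=(k+1)(\ell+1)$, define
$$
\Psi(A)=\sum_{j=3}^J\ \sum_{i=1}^{\min(\ell,j)}\kappa_j\big(I_p^{\otimes(i-1)}\otimes A^{\otimes(j-i)}\big)\kappa_j^T. \tag{2}
$$
For a subspace $V$, the matrix $\Psi(P_V)$ is a sum of terms $TT^T$. Each $T$ is the $p\times p^{i-1}$ matrix obtained by contracting $\kappa_j$ with $j-i$ vectors from an orthonormal basis of $V$.

By the formula of Good (1975), $j^{-1}\xi^{\otimes j}$ is unbiased for $\kappa_j$, where $\xi=\sum_{b=1}^j\omega^bX_b$ and $\omega$ is a primitive $j$th root of unity. Averaging over disjoint groups in the two halves of a fresh batch gives independent estimates $\hat T_1$ and $\hat T_2$. Let $\hat\Psi(V)$ be the real symmetric part of the sum of the matrices $\hat T_1\hat T_2^*$.

Given an input $V_0$, let $V_1$ be spanned by the eigenvectors of $\hat\Psi(V_0)$ with eigenvalues above $1/\log p$. For $b\ge1$, obtain $V_{b+1}$ in the same way from $P_{V_b}+\hat\Psi(V_b)$. Return the first such $V_b$ with $\dim V_{b+1}\le\dim V_b$, or $\{0\}$ if one of these dimensions exceeds $k$.

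*Edge step.* Given an input $V$ of dimension $u$, let $\hat Y_e\in\mathbb R^{2u}$ contain orthonormal coordinates of $P_VX_{e1}$ and $P_VX_{e2}$. A *weight* is a symmetric $2q\times2q$ matrix polynomial on $\mathbb R^{2u}$, with rational coefficients and $q\le k$, whose eigenvalues are clipped to $[-1+1/h,h]$ for some positive integer $h$. Enumerate the weights by description length.

For each of the first $\lfloor\log p\rfloor$ weights, let $K_e$ be its value at $\hat Y_e$, and let $\mathbf K=\mathrm{diag}(K_1,\ldots,K_m)$. With $X$ the $2m\times p$ matrix of endpoint covariates and $\mathbf X=p^{-1/2}X\otimes I_q$, form
$$
\mathcal H=\mathbf X^T\{(I+\mathbf K)^{-1}-I\}\mathbf X+I\otimes\Big\{I_q+\frac1p\sum_e(K_{e,11}+K_{e,22})\Big\}. \tag{3}
$$
Take a unit vector minimizing this quadratic form on $V^\perp\otimes\mathbb R^q$, and view it as a $p\times q$ matrix. Record its columns and the vector $m^{-1}\sum_eg_eX_{e1}$, where $g_e$ is the top-left entry of $K_e$. Return the span of $V$ and all recorded vectors.

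Start with a node step on $\{0\}$, and then perform $k$ rounds, each an edge step followed by a node step. Call the result $\hat{\mathcal S}$. For fixed $k$ and $\ell$, the computation takes polynomially many arithmetic operations and eigendecompositions. The enumeration serves to avoid knowledge of the model parameters and is not designed for practical speed.

## 3. Asymptotics

**Assumption 1.** The quantities $k$, $\pi$, $\Omega$ and the Gram matrix of the standardized means are fixed, and $d\ge1$.

**Assumption 2.** As $p\to\infty$, we have $\binom n2\rho/p\to\zeta\in(0,\infty)$ and $\log n/\log p\to\alpha\in(1,\infty)$, where $2\alpha$ is not an integer. We take $\ell=\lfloor2\alpha\rfloor$.

The lower bound uses the low-degree framework (Kunisky et al., 2019). Reveal $U$, and apply to all standardized covariates one uniformly random rotation that fixes $U$ pointwise. Let $\Pi$ be the projection onto the rotated copy of $\mathcal S\cap U^\perp$, and let $\mathbb P$ be the joint law of $\Pi$ and the data.

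A statistic has *degree at most $D$* if it is a polynomial of that degree in the vectors $(I-P_U)X_i$. Its coefficients may be arbitrary functions of $W$ and the vectors $P_UX_i$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $U\ne\mathcal S$ is stable with $\zeta\nu(U)<1$, and that either $\alpha>3/2$ or $U$ is equitable. Let $D\le p^{\gamma}$ for a fixed $\gamma<(\ell+1-2\alpha)/(\ell-1)$.*

*There is a law $\tilde{\mathbb P}$, at total variation distance $o(1)$ from $\mathbb P$, with the following property. Let $\mathbb Q$ be obtained from $\tilde{\mathbb P}$ by replacing the $(I-P_U)X_i$ with independent standard normal vectors in $U^\perp$. Then all scalar statistics $f$ and matrix-valued statistics $\mathbf f$ of degree at most $D$ satisfy*
$$
|E_{\tilde{\mathbb P}}f|\le C\,(E_{\mathbb Q}f^2)^{1/2},\qquad
|E_{\tilde{\mathbb P}}\langle\mathbf f,\Pi\rangle|\le Cp^{-1/2}\,(E_{\mathbb Q}\|\mathbf f\|_F^2)^{1/2}.
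$$

The first inequality is the usual low-degree obstruction to consistent detection of a further direction. The order $p^{-1/2}$ in the second is already attained by the constant statistic $p^{-1/2}I_p$. The norm there is taken under $\mathbb Q$, unlike in Schramm & Wein (2022). As with other low-degree bounds, the theorem is evidence of computational hardness and does not cover every polynomial-time algorithm.

The next result attains the bound and does not need equitability.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$
\|(I-P_{\hat{\mathcal S}})P_{U_\zeta}\|+\|(I-P_{\mathcal S})P_{\hat{\mathcal S}}\|\to0
$$
*in probability.*

Thus $\hat{\mathcal S}$ asymptotically contains all of $U_\zeta$ and no noise direction. For affinely independent means, there is a single threshold.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $\alpha<3/2$, and that $\mu_1,\ldots,\mu_k$ are affinely independent.*

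*(i) If the expected degrees are unequal, or if they are equal and $2\zeta\|M\|^2>1$, then $\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|\to0$ in probability.*

*(ii) If they are equal and $2\zeta\|M\|^2<1$, then Theorem 1 applies with $U=\{0\}$.*

We finally examine the original estimator.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and fix $r\ge1$.*

*(i) For every $\zeta$ there is $c>0$ such that $\|(I-P_{\mathcal S})P_{\hat B_r}\|\ge c$ with probability tending to one.*

*(ii) Let $\zeta>1$, and let $d_+$ be the number of eigenvalues of $M$ exceeding $\zeta^{-1/2}$. Then the $(d_++1)$th largest singular value of $P_{\mathcal S}P_{\hat B_r}$ tends to zero in probability.*

In the equal-degree case of Corollary 1, for $\zeta>1$, the original estimator is therefore asymptotically orthogonal to $\mathcal S$ until the number of edges is at least twice the threshold. It can correlate with all $d$ directions only if the smallest eigenvalue of $M$ on $\mathcal S$ exceeds $\zeta^{-1/2}$. The threshold for $\hat{\mathcal S}$ involves only the eigenvalue of largest modulus.

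We do not prove a lower bound at the jumps of $U_\zeta$, or when $\alpha<3/2$ and $U_\zeta$ is not equitable. In the latter case, components with three nodes may carry information that single edges do not.

## 4. Examples

In both examples, $1<\alpha<2$ and $\alpha\ne3/2$.

**Example 1.** Take two equally likely communities with standardized means $\pm r_1v_1$, where $\|v_1\|=1$ and $0<r_1<1$. Third moments vanish, so $\{0\}$ is closed. If $\Omega_{11}\ne\Omega_{22}$, every $\zeta>0$ gives consistency. Otherwise write $\Omega_{11}=1+\theta$ and $\Omega_{12}=1-\theta$. For $\theta\ne0$, the threshold is $p/(2\theta^2r_1^4)$ edges, whatever the value of $\alpha$ in this range.

**Example 2.** Take four equally likely communities $(\sigma,\tau)\in\{-1,1\}^2$ with standardized means $r_1\sigma v_1+r_2\tau v_2$, where $v_1,v_2$ are orthonormal and $0<r_1,r_2<1$. Let
$$
\Omega_{(\sigma,\tau),(\sigma',\tau')}=1+\theta_1\sigma\sigma'+\theta_2\sigma\sigma'\tau\tau',\qquad\theta_1,\theta_2>0,\quad\theta_1+\theta_2\le1 .
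$$
Then $M=\theta_1r_1^2v_1v_1^T$, so $E(\hat G)$ treats $v_2$ as a noise direction at every density.

By Lemma 1 below, a closed line must have two classes of two communities. The closed subspaces are thus $\{0\}$, the two axes and $\mathcal S$. All are equitable and satisfy $E_*(Z_1\mid Y_1,Y_2)=0$.

Let $\eta_1,\eta_2$ be independent copies of $E(\sigma\mid v_1^TX)=\tanh\{r_1v_1^TX/(1-r_1^2)\}$. For $U=\mathrm{span}(v_1)$, conditioning on an edge multiplies their density by $1+\theta_1\eta_1\eta_2$. It gives $K_{11}=0$ and $K_{12}=r_2^2\theta_2\eta_1\eta_2/(1+\theta_1\eta_1\eta_2)$. Put
$$
\zeta_1=\frac1{2\theta_1^2r_1^4},\qquad
\zeta_2=\Big\{2\theta_2^2r_2^4\,E\Big(\frac{\eta_1^2\eta_2^2}{1+\theta_1\eta_1\eta_2}\Big)\Big\}^{-1}.
$$
Then $\nu(\{0\})=1/\zeta_1$ and $\nu\{\mathrm{span}(v_1)\}=1/\zeta_2$, while Jensen's inequality gives $\nu\{\mathrm{span}(v_2)\}\ge1/\zeta_1$. For small $\theta_2$ we have $\zeta_1<\zeta_2$. The dimension of $U_\zeta$ then rises from zero to one at $\zeta_1$, and to two at $\zeta_2$.

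## Supplementary Material

### S1. Closed subspaces and the proof of Proposition 1

Define
$$
F(s)=E\exp(s^TX_1-\|s\|^2/2)=e^{-s^T\Sigma_bs/2}\sum_t\pi_te^{s^T\mu_t}.
$$
For subspaces $V\subseteq\mathbb R^p$ and $U\subseteq\mathcal S$, write $V\to U$ if, for every $x\perp U$, the directional derivative $\partial_xF$ and all its derivatives of order at most $\ell-1$ vanish on $V$.

**Lemma 1.** *(a) $U$ is closed if and only if $U\to U$.*

*(b) If $U$ is closed and $V\to U$, then $P_{\mathcal S}V\subseteq U$.*

*(c) If $U$ is closed, then $Y_1$ and $Z_1$ are independent given $C_1$, and $Z_1$ has mean zero in each class. Each class contains at least $q+1$ communities, and the partition into classes determines $U$.*

*(d) $V\to U$ if and only if the range of $\Psi(P_V)$ lies in $U$.*

*Proof.* (a) For $s\in U$ and $h\in\mathcal S\cap U^\perp$,
$$
F(s+h)=E\{e^{s^TY_1-\|s\|^2/2}E(e^{h^TZ_1-\|h\|^2/2}\mid Y_1)\}.
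$$
Up to a nonzero factor, the derivatives in $h$ at zero are Laplace transforms of the conditional Hermite moments of $Z_1$. Those of orders $1,\ldots,\ell$ vanish for all $s\in U$ exactly when $U$ is closed. Differentiation in $s$ supplies the mixed derivatives.

(b) The function $\nabla\log F(s)+\Sigma_bs$ is bounded. If $V\to U$ and $v\in V$, then $\nabla\log F(\lambda v)\in U$ for all $\lambda$. Letting $\lambda\to\infty$ gives $\Sigma_bv\in U$. In particular, a closed $U$ is invariant under $\Sigma_b$. Since $\Sigma_b$ is invertible on $\mathcal S$, (b) follows.

(c) Invariance makes $\Sigma_\epsilon$ block diagonal, which gives conditional independence. The normal densities of $Y_1$ in different classes are linearly independent. Closedness therefore forces $Z_1$ to have mean zero and covariance $I_q$ within each class.

Consequently the class averages of the $\mu_t$ are the vectors $P_U\mu_t$, which span $U$. Also, the covariance of the $\mu_t$ within a class is the restriction of $\Sigma_b$ to $\mathcal S\cap U^\perp$. This has rank $q$, so the class has at least $q+1$ members.

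(d) By polarization, the range condition says that $\kappa_j(x,h^{\otimes(i-1)},v^{\otimes(j-i)})=0$ for all $x\perp U$, $h\in\mathbb R^p$, $v\in V$, and all $i,j$ in (2). The $\kappa_j$ with $j\ge3$ give the Taylor series of $\log F$, so $V\to U$ implies this condition.

Conversely, the condition and the identity $\partial_xF=F\partial_x\log F$ show that each required derivative, evaluated at $\lambda v$, is $O(\lambda^{J-\ell+1})$ as $\lambda\to0$. After a Gaussian factor is removed, it has the form $\sum_tp_t(\lambda)e^{\lambda v^T\mu_t}$ with $\deg p_t\le\ell$. This function solves a homogeneous linear differential equation of order $k(\ell+1)\le J-\ell+1$ with zero initial data. Hence it vanishes identically. □

*Proof of Proposition 1.* Finiteness follows from Lemma 1(c). The class averages are centred and span $U$, so there are at least $u+1$ classes. If $0<u<d$, then $k\ge(u+1)(d-u+1)\ge2d$. This proves (i).

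Since $\mathcal S$ is stable, the existence of $U_\zeta$ follows once we show that $U_0=U_1\cap U_2$ is stable whenever $U_1$ and $U_2$ are. Closedness says that every derivative of $\nabla F$ of order at most $\ell-1$ takes values in $U$ at points of $U$. This property passes to intersections. So does the mean condition, which says that
$$
\nabla_{s_1}E_*\exp(s_1^TX_1+s_2^TX_2)\in U\qquad(s_1,s_2\in U).
$$

The map $\mathcal K_{U_0}$ is self-adjoint and completely positive. By the Perron–Frobenius theorem for positive maps (Evans & Høegh-Krohn, 1978), its norm is an eigenvalue with a nonzero eigenmatrix $R\succeq0$. Put $\Pi_b=P_{\mathcal S}-P_{U_b}$. The ranges of $\Pi_1$ and $\Pi_2$ span $\mathcal S\cap U_0^\perp$, so we may assume that $R_1=\Pi_1R\Pi_1\ne0$.

Let $K^{(b)}$ be the matrix $K$ associated with $U_b$. The mean condition for $U_1$ makes each $K^{(0)}_{ij}$ commute with $\Pi_1$. Hence $R_1$ is also an eigenmatrix, with eigenvalue $\nu(U_0)$. Moreover, $\Pi_1K^{(0)}_{ij}\Pi_1$ is a conditional expectation of $K^{(1)}_{ij}$. Jensen's inequality gives
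$$
\nu(U_0)\|R_1\|_F^2=\sum_{i,j}E_*\|R_1^{1/2}K^{(0)}_{ij}R_1^{1/2}\|_F^2\le\langle R_1,\mathcal K_{U_1}(R_1)\rangle\le\nu(U_1)\|R_1\|_F^2 .
$$
Thus $U_0$ is stable.

Finally, the finite family of stable subspaces shrinks as $\zeta$ increases. If $\zeta\nu(U_\zeta)=1$, then $U_\zeta$ leaves the family immediately after $\zeta$, which is therefore a jump. □

### S2. Proof of Theorem 1

*Step 1: the network.* The expected number of trees on $j$ vertices in $W$ is $O\{n(p/n)^{j-1}\}$, and the expected number of cycles tends to zero. Hence, with probability tending to one:

- $W$ is a forest whose component sizes are bounded by a constant;
- it has $\{\zeta+o(1)\}p$ edges;
- at most $p^2n^{-1}\log p$ components have more than two nodes.

Call this event $\mathcal G$. Under $\tilde{\mathbb P}$, draw $W$ from its law given $\mathcal G$, and then draw the labels with probability proportional to
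$$
\prod_i\tilde\pi_{C_i}\prod_{i<j:\,w_{ij}=1}\Omega_{C_iC_j},\qquad\tilde\pi_t=\pi_te^{-n\rho(\Omega\pi)_t}=\pi_t\{1+O(p/n)\}. \tag{4}
$$
Generate the covariates and the rotation as before.

To compare the two laws, fix $W\in\mathcal G$ and let $\hat\pi$ be the empirical distribution of the labels. The log-likelihood of the non-edges is $-\rho n^2\hat\pi^T\Omega\hat\pi/2+O(p/n)$. Expanding about $\pi$ shows that the true conditional law of the labels is proportional to (4) times $e^g$, where $|g|\le Cp(\|\hat\pi-\pi\|^2+n^{-1})$.

Let $E$ and $\tilde E$ denote the two conditional expectations, and let $\Delta$ be the Kullback–Leibler divergence of the true conditional law from (4). Then
$$
\Delta=Eg-\log\tilde Ee^g\le Eg-\tilde Eg .
$$
Under (4), $n\hat\pi$ is a sum of at most $n$ independent bounded vectors. Hoeffding's lemma and the variational formula for the divergence give $\|E\hat\pi-\tilde E\hat\pi\|^2\le C\Delta/n$. It follows that $\tilde E\|\hat\pi-\pi\|^2\le2E\|\hat\pi-\pi\|^2+C(1+\Delta)/n$, and so
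$$
\Delta\le Cp\,E\|\hat\pi-\pi\|^2+C(p/n)(1+\Delta).
$$
Absorbing the last multiple of $\Delta$ and averaging over $W$ gives a bound $O(p/n)$. Pinsker's inequality proves the total variation claim.

*Step 2: Hermite expansion.* Write $\Pi=\Gamma\Gamma^T$, where $\Gamma$ is a uniformly random orthonormal $q$-frame in $U^\perp$. Let $L_\Gamma$ be the likelihood ratio of $\tilde{\mathbb P}(\cdot\mid\Gamma)$ to $\mathbb Q$, and let $L_\Gamma^{\le D}$ be its projection onto statistics of degree at most $D$. Take an independent copy $\Gamma'$ and put $R=\Gamma^T\Gamma'$. Since $\langle\Pi,\Pi'\rangle=\|R\|_F^2$, the Cauchy–Schwarz inequality reduces the theorem to
$$
E\{\|R\|_F^{2b}\,E_{\mathbb Q}(L_\Gamma^{\le D}L_{\Gamma'}^{\le D})\}\le Cp^{-b}\qquad(b=0,1). \tag{5}
$$

Given $W$, the likelihood ratio factorizes over the components $\mathcal T$. By Lemma 1(c), the law of $(Z_i)_{i\in\mathcal T}$ given $(Y_i)_{i\in\mathcal T}$ is a mixture of fixed nondegenerate normal laws with covariance at most $I$. Its coefficient tensors $h_j$ in the orthonormal Hermite basis therefore satisfy $\sum_j\|h_j\|_F^2\le C$.

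The degree-$j$ contribution of this component to the inner product is
$$
E\langle h_j,(I_{|\mathcal T|}\otimes R)^{\otimes j}h_j\rangle ,
$$
which has absolute value at most $x^jE\|h_j\|_F^2$, where $x=\|R\|_F$. Replacing $\pi$ by $\tilde\pi$ changes each $h_j$ by $O(p/n)$. This has two consequences.

For an isolated node, closedness gives $\|h_j\|_F^2=O(p^2/n^2)$ for $1\le j\le\ell$.

For an isolated edge, stability gives $\|h_1\|_F^2=O(p^2/n^2)$. Also $h_2=K/\sqrt2+o(1)$, so the degree-two contribution is $\langle R,\mathcal K_U(R)\rangle/2+o(x^2)$.

If $U$ is equitable, then $h_1=0$ exactly on every component. To see this, note that $\tilde\pi_t/\pi_t$ is constant on classes. Condition on the classes of all nodes, and sum (4) over successive leaves towards node $i$. Each sum is constant on the class of the parent. Thus $C_i$ has law $\pi$ conditioned on its class. The $Y$ variables give no further information about the labels, and Lemma 1(c) gives mean zero.

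Multiplying over components, the degree-$j$ part of the inner product is bounded in absolute value by $c_jx^j$, where $\sum_jc_jx^j=e^{\Phi(x)}$ as a power series and
$$
\Phi(x)=b_px+\tfrac12\{\zeta\nu(U)+o(1)\}px^2+C\,\frac{px^3+nx^{\ell+1}}{1-x}.
$$
Here $b_p=O(p^2n^{-1}\log p)$ in general, and $b_p=0$ in the equitable case. Under either hypothesis of the theorem, $b_p=o(p^{1/2})$.

*Step 3: summation.* Fix $\vartheta\in(\zeta\nu(U),1)$. For $1\le j\le D$, put $x_j=\{j/(\vartheta p)\}^{1/2}$. The bound on $D$ gives $x_j\to0$ and $nx_j^{\ell-1}/p\to0$ uniformly in $j$. For large $p$, therefore, $\Phi(x_j)\le j/2$ and
$$
c_j\le e^{\Phi(x_j)}x_j^{-j}\le(e\vartheta p/j)^{j/2}.
$$

If $G$ is a standard normal $(p-u)\times q$ matrix with polar factor $\Gamma$, then $E(G\mid\Gamma)=\{1+o(1)\}p^{1/2}\Gamma$. Jensen's inequality and the moments of a chi variable with $q^2$ degrees of freedom yield
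$$
E\|R\|_F^{j+2b}\le Cp^{-b}(j+1)^{q^2+1}\big[\{1+o(1)\}j/(ep)\big]^{j/2}.
$$
The left side of (5) is thus at most $Cp^{-b}\sum_j(j+1)^{q^2+1}\{\vartheta+o(1)\}^{j/2}=O(p^{-b})$. □

### S3. The node step

Condition on the whitening batch. After a rotation of standard coordinates, the whitened observations are $A_0X_i+b_0$. The usual bound for sub-Gaussian sample covariances gives $\|A_0-I\|+\|b_0\|\le p^{-c}$ with probability tending to one.

Each $\kappa_j$ with $j\ge3$ is a fixed tensor on $\mathcal S$. Whitening therefore changes $\Psi(A)$ by $O(p^{-c})$, uniformly over $0\preceq A\preceq I$. It also changes $\mathbf X$ in (3) by $o(1)$ in operator norm.

**Lemma 2.** *If $V$ has dimension $O(\log p)$ and is independent of the batch used, then $\|\hat\Psi(V)-\Psi(P_V)\|\le p^{-c}$ with probability tending to one.*

*Proof.* For $j\ge3$ we have $\sum_b\omega^{2b}=0$. Given the labels, $\xi$ is thus a bounded vector plus a circular complex normal vector with bounded covariance. Wick's formula gives
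$$
E|\langle B,\xi^{\otimes j}\rangle|^2\le C\|B\|_F^2 \tag{6}
$$
for every tensor $B$, conditionally on the labels.

Let $\Xi$ be one summand of $\hat T_1$, and let $A$ be a fixed $p^{i-1}\times r$ matrix. From (6),
$$
\|E(\Xi AA^*\Xi^*)\|\le Cr\|A\|^2,\quad\|E(A^*\Xi^*\Xi A)\|\le Cp\|A\|^2,\quad E\|\Xi A\|_F^2\le Cpr\|A\|^2 .
$$
By Gaussian hypercontractivity, taking the maximum over the batch increases the last bound by at most a factor $p^{o(1)}$.

For independent centred $d_1\times d_2$ matrices $S_b$, Tropp (2016) proves
$$
\Big(E\Big\|\sum_bS_b\Big\|^2\Big)^{1/2}\le C\log(d_1+d_2)\big\{v^{1/2}+(E\max_b\|S_b\|^2)^{1/2}\big\},
$$
where $v=\max(\|\sum_bES_bS_b^*\|,\|\sum_bES_b^*S_b\|)$. Consequently,
$$
\{E\|(\hat T_1-T)A\|^2\}^{1/2}\le p^{o(1)}\|A\|\{(p+r)/n\}^{1/2},
$$
and likewise for $\hat T_2$.

Apply this with $A=I$, with $A=T^*$, and conditionally with $A=\hat T_2^*$. Since $\hat T_1\hat T_2^*-TT^*=(\hat T_1-T)\hat T_2^*+T(\hat T_2-T)^*$, we obtain
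$$
E\|\hat T_1\hat T_2^*-TT^*\|\le p^{o(1)}\{(p/n)^{1/2}+p^{\ell/2}/n\}.
$$
This is polynomially small because $\alpha>1$ and $\ell<2\alpha$. There are only $p^{o(1)}$ terms, so Markov's inequality finishes the proof. □

**Lemma 3.** *Let the input $V_0$ have dimension $O(\log p)$ and be independent of the batches used. There is a deterministic sequence $\varepsilon_p\to0$ such that, with probability tending to one, the output $V$ of the node step satisfies*
$$
\|P_V-P_U\|+\|(P_{\mathcal S}-P_U)P_{V_0}\|\le\varepsilon_p
$$
*for some closed $U$.*

*Proof.* Work on the events of Lemma 2. The range of $\Psi$ lies in $\mathcal S$, so induction gives $\|(I-P_{\mathcal S})P_{V_b}\|\le p^{-c}$ for $b\ge1$. In particular, $\dim V_b\le d$.

For $b\ge1$ and a unit vector $x\perp V_{b+1}$,
$$
x^TP_{V_b}x+x^T\Psi(P_{V_b})x\le2/\log p. \tag{7}
$$
The same holds for $b=0$ without the first term. Hence, for $b\geq1$, each $V_b$ is contained in $V_{b+1}$ up to $o(1)$, and the dimensions do not decrease. At termination, $\|P_{V_{b+1}}-P_{V_b}\|=o(1)$.

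Identify $\mathcal S$ with $\mathbb R^d$ so that the means are fixed. Take any sequence of outcomes in these events and any unit vectors $v_p\in V_0$. Along a subsequence, $V$ converges to a subspace $U$ of $\mathcal S$, and $P_{\mathcal S}v_p$ converges to a vector $v$.

By (7), the range of $\Psi(P_U)$ lies in $U$, so $U$ is closed by Lemma 1(a) and (d). Since $\Psi(v_pv_p^T)\preceq\Psi(P_{V_0})$, the range of $\Psi(vv^T)$ also lies in $U$. Lemma 1(d) and (b) give $v\in U$. Every sequence has such a subsequence, which proves the uniform claim. □

### S4. The edge step

We first treat deterministic weights. Put $p'=p-d$. Let $H$ be a fixed $2m\times q$ matrix with rows $z_{ei}^T$, and let $G$ be a standard normal $2m\times p'$ matrix. Form (3) with $X=[H,G]$ and with $p'$ in place of $p$. Let $\mathcal H_0$ be its compression to the coordinates of $G$.

For a matrix $\mathbf A$ on $\mathbb R^{2m}\otimes\mathbb R^q$, let $\mathrm{Tr}\,\mathbf A$ be the sum of its diagonal $q\times q$ blocks divided by $p'$. A $q\times q$ matrix $\Theta$ acts on the second tensor factor. Define $\mathcal N(\Theta)=\mathrm{Tr}(\mathbf K\Theta\mathbf K)$.

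**Lemma 4.** *Fix $\delta\in(0,1)$. Suppose that $m+\|H\|_F^2\le p/\delta$ and that every $K_e$ has spectrum in $[\delta-1,1/\delta]$. Suppose also that, for some symmetric $R$ with $\|R\|_F=1$,*
$$
\|\mathcal N\|\le1-\delta,\qquad\frac1{p'}\sum_e\sum_{i,j=1}^2\langle RK_{e,ij}R,\ z_{ei}z_{ej}^T-\delta_{ij}I_q\rangle\ge1+\delta. \tag{8}
$$
*Then, for large $p$, with probability at least $1-e^{-cp}$ we have $\lambda_{\min}(\mathcal H_0)\ge c$ and $\lambda_{\min}(\mathcal H)\le-c$. The constant $c$ depends only on $q$ and $\delta$.*

*Proof. Step 1: reduction to free operators.* We use the following theorem of Bandeira et al. (2024). Let $\mathcal L=A_0+\sum_bg_bA_b$ be self-adjoint of order $N$, with independent standard normal $g_b$. Define $\mathcal L_{\rm free}$ by replacing the $g_b$ with free standard semicircular variables. Let $\sigma^2=\|\sum_bA_b^2\|$, the sum excluding $A_0$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal L$. Then, with probability at least $1-e^{-s^2}$, the Hausdorff distance between the two spectra is at most
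$$
C\{(v\sigma)^{1/2}(\log N)^{3/4}+vs\}.
$$

Write $\mathbf B=(I+\mathbf K)^{-1}-I=|\mathbf B|^{1/2}\mathbf J|\mathbf B|^{1/2}$, with $\mathbf J$ symmetric and $\mathbf J^2=I$. Apply the theorem to
$$
\mathcal L_\lambda=\begin{pmatrix}(1-\lambda)I+\mathrm{Tr}\,\mathbf K&\mathbf X^T|\mathbf B|^{1/2}\\|\mathbf B|^{1/2}\mathbf X&-\mathbf J\end{pmatrix},
$$
for which $\sigma=O(1)$ and $v=O(p^{-1/2})$. Its Schur complement is $\mathcal H-\lambda I$.

Outside an event of probability $e^{-cp}$, we have $\|\mathbf X\|\le C$, so the triangular factors in the Schur decomposition and their inverses are bounded. Then $\mathrm{dist}\{0,\mathrm{sp}(\mathcal L_\lambda)\}$ is comparable to $\min[1,\mathrm{dist}\{\lambda,\mathrm{sp}(\mathcal H)\}]$. The same holds for the free operators.

Using a finite grid of values of $\lambda$, the spectra of $\mathcal H$ and $\mathcal H_{\rm free}$ are within any fixed distance, except with exponentially small probability. This also applies to $\mathcal H_0$. It remains to prove the two bounds for the free operators.

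*Step 2: positivity.* We use a Fock space argument in the manner of Lehner (1999). Realize the semicircular variables as $l_{ij}+l_{ij}^*$, where the creation operators satisfy $l_{ij}^*l_{i'j'}=\delta_{ii'}\delta_{jj'}$. With matrix units $\mathsf E_{ij}$, the matrix $G/\sqrt{p'}$ becomes $L_1+L_2^*$, where
$$
L_1=p'^{-1/2}\sum_{i\le2m,\,j\le p'}\mathsf E_{ij}\otimes l_{ij},\qquad L_2=p'^{-1/2}\sum_{i\le2m,\,j\le p'}\mathsf E_{ji}\otimes l_{ij}.
$$
These operators commute with $q\times q$ matrices and satisfy
$$
L_1^*\mathbf AL_1=\mathrm{Tr}\,\mathbf A,\qquad L_2^*L_2=I. \tag{9}
$$

Let $\Theta=\sum_{j\ge0}\mathcal N^j(I_q)$, so that $\Theta-\mathcal N(\Theta)=I_q$. Put $Q=I_q-\varepsilon\Theta$, with $\varepsilon$ small enough that $Q$ and $\mathbf B+Q$ are positive definite. For any vector $x$, let $y=L_1x$ and $y'=L_2^*x$. Completing the square gives
$$
\langle y+y',\mathbf B(y+y')\rangle+\langle y',Qy'\rangle\ge\langle y,\{\mathbf B-\mathbf B(\mathbf B+Q)^{-1}\mathbf B\}y\rangle .
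$$
The matrix in braces is $-\mathbf K-\varepsilon\mathbf K\Theta\mathbf K+O(\varepsilon^2)$. Also $\langle y',Qy'\rangle\le\langle x,Qx\rangle$, because $L_2^*$ is a contraction. By (9),
$$
\mathcal H_{0,\rm free}\succeq\varepsilon\{\Theta-\mathcal N(\Theta)\}-C\varepsilon^2I\succeq(\varepsilon/2)I
$$
for a sufficiently small constant $\varepsilon$.

*Step 3: a negative direction.* Let $y_0$ have blocks $Rz_{ei}/\sqrt{p'}$, tensored with the vacuum vector. Set
$$
y=\sum_{j\ge0}(L_1L_2\mathbf K)^jy_0,\qquad x=L_2\mathbf Ky .
$$
By (9), $\|(L_1L_2\mathbf K)^j\|^2=\|\mathbf K\,\mathcal N^{j-1}(\mathrm{Tr}\,I)\,\mathbf K\|$ for $j\geq1$. The series therefore converges and $\|x\|\le C$.

We have $y=y_0+L_1x$ and $L_2^*x=\mathbf Ky$. Thus $\mathbf X_{\rm free}$ maps $(R,x)$ to $(I+\mathbf K)y$, where $R$ is also tensored with the vacuum. The first term of (3) contributes $-\langle y,\mathbf Ky\rangle-\|x\|^2$ to the quadratic form at $(R,x)$. Since $L_1^*$ annihilates the vacuum,
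$$
\langle y,\mathbf Ky\rangle=\langle y_0,\mathbf Ky_0\rangle+\langle x,(\mathrm{Tr}\,\mathbf K)x\rangle .
$$
The terms involving $x$ cancel against the second term of (3). What remains is
$$
1+\mathrm{tr}\{R(\mathrm{Tr}\,\mathbf K)R\}-\langle y_0,\mathbf Ky_0\rangle,
$$
which is at most $-\delta$ by (8). □

The next lemma is uniform in the input, which allows the edges to be reused.

**Lemma 5.** *Let $U$ be closed but not stable, and let $\varepsilon_p\to0$. With probability tending to one, simultaneously for all inputs $V$ with $\|P_V-P_U\|\le\varepsilon_p$, the output of the edge step contains a unit vector $v$ with $\|(P_{\mathcal S}-P_U)v\|\ge c$.*

*Proof.* Only $o_p(p)$ edges meet a batch or another edge. Hence $m/p\to\zeta$, and the proportion of retained edges with labels $(t,t')$ tends to $\pi_t\pi_{t'}\Omega_{tt'}$.

Let $Y_e\in\mathbb R^{2u}$ and $z_{e1},z_{e2}\in\mathbb R^q$ be the true coordinates of the endpoints. Their empirical averages converge to the corresponding $E_*$ expectations. The coordinates in $\mathcal S^\perp$ form an independent standard normal matrix $G$, and $\|\mathbf X\|\le C$ with probability tending to one.

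The basis chosen for $V$ is within $o(1)$ of an orthonormal basis of $U$. These bases form a compact set. It therefore suffices to find, for each fixed basis of $U$, one weight that works throughout a neighbourhood of that basis. Finitely many weights then suffice, and all are eventually among the first $\lfloor\log p\rfloor$.

Fix a basis and a weight $K_\circ$. The bound on $\|\mathbf X\|$ makes $m^{-1}\sum_e\|\hat Y_e-Y_e\|^2$ uniformly small on a small neighbourhood. Since $K_\circ$ is bounded and continuous, for any fixed $\eta>0$ we can ensure that
$$
m^{-1}\sum_e\|K_\circ(\hat Y_e)-K_\circ(Y_e)\|\le\eta^2 \tag{10}
$$
throughout a neighbourhood, with probability tending to one.

Polynomials are dense in $L^2$ of a normal mixture, and eigenvalue clipping is a contraction in Frobenius norm. Weights can thus approximate, in $L^2$, any bounded symmetric matrix function whose eigenvalues stay above a constant greater than $-1$.

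*Case 1: $E_*(Z_1\mid Y_1,Y_2)\ne0$.* Choose a weight whose top-left entry $g$ satisfies $E_*\{g(Y_1,Y_2)Z_1\}\ne0$. The recorded vector $m^{-1}\sum_eg_eX_{e1}$ has bounded norm. By (10) and the Cauchy–Schwarz inequality, its component in $\mathcal S\cap U^\perp$ is within $C\eta+o(1)$ of this nonzero expectation. Taking $\eta$ small proves the claim.

*Case 2: $\zeta\nu(U)>1$.* Let $R\succeq0$ be a leading eigenmatrix of $\mathcal K_U$ with $\|R\|_F=1$. Choose $s\in(0,1)$ such that
$$
s^2\zeta\nu(U)<1<s\zeta\nu(U).
$$
The function $K$ is bounded by Lemma 1(c), and $K\succeq-I$. For $K_e=sK(Y_e)$, the two quantities in (8) tend to $s^2\zeta\nu(U)$ and $s\zeta\nu(U)$. Both limits are continuous in the weight in $L^2$. Hence some weight $K_\circ$, evaluated at the $Y_e$, satisfies the hypotheses of Lemma 4 with $2\delta$ in place of $\delta$, for some $\delta>0$ and with probability tending to one.

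Condition on the coordinates in $\mathcal S$. For a set $\mathcal E$ of at most $\eta m$ edges, define $\mathcal H^+_{\mathcal E}$ and $\mathcal H^-_{\mathcal E}$ by replacing the blocks $K_\circ(Y_e)$ for $e\in\mathcal E$ with $\delta^{-1}I$ and $(\delta-1)I$, respectively. The empirical fourth moments of the $z_{ei}$ are bounded. So, for small $\eta$, all these modifications satisfy (8).

There are at most $\exp\{C\eta\log(1/\eta)p\}$ such sets. For small $\eta$, a union bound gives the conclusions of Lemma 4 for all of them at once.

Now take any input satisfying (10), and let $\mathcal E$ consist of the edges whose summand exceeds $\eta$. Identify $V^\perp$ with $U^\perp$ by an isometry within $o(1)$ of the identity. Since matrix inversion reverses order, the restriction of (3) used by the estimator satisfies
$$
\mathcal H^+_{\mathcal E}-\{C\eta+o(1)\}I\preceq\mathcal H\preceq\mathcal H^-_{\mathcal E}+\{C\eta+o(1)\}I .
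$$
For small $\eta$, this restriction has a negative eigenvalue, while its compression to $\mathcal S^\perp\otimes\mathbb R^q$ is at least $cI/2$. Its norm is bounded. Its lowest unit eigenvector must therefore have a component of norm bounded away from zero in $(\mathcal S\cap U^\perp)\otimes\mathbb R^q$. One of the recorded columns, after normalization, is the required vector. □

### S5. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Each batch is independent of the other batches and of all data used in the edge steps. Thus Lemma 3 holds for all $k+1$ node steps with probability tending to one. Let $U_0,\ldots,U_k$ be the associated closed subspaces. Lemma 5 holds simultaneously for the finitely many closed subspaces that are not stable.

The input to each node step contains the output of the previous one. Lemma 3 gives $\|(P_{\mathcal S}-P_{U_{b+1}})P_{U_b}\|=o(1)$. By finiteness, $U_b\subseteq U_{b+1}$ for large $p$. If $U_b$ is not stable, Lemmas 3 and 5 make the inclusion strict.

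Since $d<k$, some $U_b$ is stable. Hence $U_\zeta\subseteq U_k\subseteq\mathcal S$, and $\|P_{\hat{\mathcal S}}-P_{U_k}\|\to0$. □

*Proof of Corollary 1.* Here $\ell=2$, so $\{0\}$ is closed. Since $d=k-1$, either $d=1$ or $d>k/2$, and the only other closed subspace is $\mathcal S$.

Both $\pi$ and $\{\pi_t(\Omega\pi)_t\}_t$ are probability vectors. By affine independence, $E_*(X_1)=\sum_t\pi_t(\Omega\pi)_t\mu_t$ vanishes exactly when $\Omega\pi=\mathbf 1$. In that case $K_{11}=K_{22}=0$ and $K_{12}=K_{21}=M$, so $\nu(\{0\})=2\|M\|^2$. The subspace $\{0\}$ is then also equitable. Apply Theorems 1 and 2. □

### S6. Proof of Theorem 3

The estimator is affine equivariant, so we use standard coordinates. The sample covariance $\hat A$ satisfies $\|\hat A-I\|\to0$ in probability. Let $m$ now be the total number of edges, and let $\Delta$ have a row $(X_i-X_j)^T/\sqrt{2m}$ for each edge. The columns of $\hat B_r$ are the $r$ lowest generalized eigenvectors of $\Delta^T\Delta$ relative to $\hat A$.

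Degrees are bounded on $\mathcal G$, so $\|\Delta\|\le C$ with probability tending to one. In the decomposition $\mathcal S\oplus\mathcal S^\perp$, the rows for isolated edges form $m^{-1/2}[H,G]$. Here $G$ is standard normal and independent of $H$, and $H^TH/m\to I_d-M\succ0$, with $M$ restricted to $\mathcal S$. The remaining $o_p(p)$ rows have an $\mathcal S$-part of norm $o_p(1)$.

(i) The off-diagonal block of $\Delta^T\Delta$ is $G^TH/m+o_p(1)$. Its Gram matrix tends to $\zeta^{-1}(I_d-M)$. Projecting the eigenvector equation onto $\mathcal S^\perp$ shows that every unit generalized eigenvector $\beta$ satisfies
$$
c\|P_{\mathcal S}\beta\|\le C\|(I-P_{\mathcal S})\beta\|+o_p(1).
$$
This proves (i).

(ii) Put $\lambda=\zeta^{-1/2}<1$. The vectors in $\mathcal S^\perp$ annihilated by the remaining rows form a subspace of codimension $o_p(p)$. Interlacing and the Marchenko–Pastur law therefore give
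$$
\|\Delta\beta\|\le1-\lambda+o_p(1) \tag{11}
$$
uniformly over unit vectors $\beta\in\mathrm{span}(\hat B_r)$.

Write a unit vector as $\beta=(\beta_1,\beta_2)\in\mathcal S\oplus\mathcal S^\perp$. Fix $\beta_1$ and put $\varrho=\|\beta_2\|$. For independent standard normal vectors $g$ and $h$, the min-max inequality of Gordon (1988) gives
$$
\mathrm{pr}\Big(\min_{\|\beta_2\|=\varrho}\|H\beta_1+G\beta_2\|<s\Big)\le2\,\mathrm{pr}\big(\|H\beta_1+\varrho g\|-\varrho\|h\|\le s\big).
$$
Taking a finite net in $\beta_1$, we obtain, uniformly over unit vectors,
$$
\|\Delta\beta\|\ge(1-\beta_1^TM\beta_1)^{1/2}-\lambda\|\beta_2\|-o_p(1).
$$

Suppose that $\beta$ is orthogonal to the $d_+$ leading eigenvectors of $M$, and put $x=\|\beta_1\|^2$. The right side is then at least $(1-\lambda x)^{1/2}-\lambda(1-x)^{1/2}-o_p(1)$. The deterministic part increases strictly on $[0,1]$ from the value $1-\lambda$.

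By (11), $\|P_{\mathcal S}\beta\|\to0$ uniformly over unit vectors in a subspace of $\mathrm{span}(\hat B_r)$ of codimension at most $d_+$. The min-max characterization of singular values proves (ii). □
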